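\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}

\title{Additive Schwarz methods for direct serendipity elements\\ on convex quadrilaterals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct serendipity elements retain full accuracy on general convex quadrilaterals by adding two rational functions to the polynomials of total degree $k$. We analyze the two-level additive Schwarz method, with a patch at every vertex and one coarse unknown per free vertex, for these elements and the planar Poisson problem. The rational functions are built from four affine functions, one for each edge. When these are scaled to satisfy one linear relation, we prove that the condition number is bounded independently of the mesh size and the degree on all conforming, shape-regular meshes of convex quadrilaterals. On parallelograms the element is the classical serendipity element. We also prove that the scaling matters: when the affine functions are the distances to the edges, the condition number grows exponentially with the degree on a fixed mesh of right trapezoids.
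\end{abstract}

\section{Introduction}

Serendipity elements are an economical way to obtain high order on quadrilateral meshes. The space $\mathcal S_k$ has only two more dimensions than the space $\PP_k$ of polynomials of total degree $k$ \cite{AA}. However, a bilinear map from the reference square does not preserve $\PP_k$, and accuracy is lost on general meshes \cite{ABF}. The \emph{direct} serendipity elements of Arbogast, Tao and Wang \cite{AT} avoid this loss without adding unknowns. They consist of $\PP_k$ on the physical cell and two supplemental functions, which may be taken rational.

High order also calls for solvers that do not deteriorate with the degree. Pavarino \cite{Pav} showed that solves on vertex patches, together with a low-order global solve, give a uniformly bounded condition number for tensor-product elements. Sch\"oberl, Melenk, Pechstein and Zaglmayr \cite{SMPZ} treated triangles and tetrahedra. On simplices the bubble transform of Falk and Winther \cite{FW} gives another approach, which Li and Zheng \cite{LZ} recently extended to variable degree.

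The work closest to ours is that of Marchena-Menendez and Kirby \cite{MK}. Their main theorem states the same uniform bound for classical serendipity elements in two and three dimensions, and they leave the rational elements of \cite{AT} as an open case. Their argument lowers the degree by interpolation followed by a cellwise Ritz projection. Such a projection need not preserve edge traces, which we must control exactly, so our proof does not rely on theirs. We know of no earlier degree-uniform Schwarz bound for direct serendipity elements on general quadrilaterals.

In this paper we show that the answer in the open case depends on the supplements. For one explicit choice, which we call balanced, the bound holds on every conforming shape-regular mesh of convex quadrilaterals, with a constant depending only on shape regularity (Theorem~\ref{thm:main}). For the simple choice in \cite{AT}, which has the same formula with a different scaling, the condition number can grow exponentially in $k$ on a fixed mesh (Theorem~\ref{thm:lower}). Both results are two-dimensional. We use patches at all vertices, including those on the boundary, and assume exact integration.

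Several of our tools have familiar origins. Splitting into vertex, edge and interior parts, and averaging toward a vertex, follow \cite{SMPZ,FW}. Our dyadic layers are the discrete $K$- and $J$-methods of interpolation theory \cite{BL}, and scaled integrated Legendre polynomials are used as in \cite{SZ}. The operators in \eqref{eq:Y} are modelled on the Legendre operator of a simplex \cite{BS}.

Section~\ref{sec:el} describes the model problem and the elements. Section~\ref{sec:it} develops the preconditioner and proves the uniform bound. Section~\ref{sec:lower} gives the exponential lower bound, and Section~\ref{sec:conc} concludes.

\section{Direct serendipity elements}\label{sec:el}

Let $\Omega\subset\R^2$ be a bounded connected Lipschitz polygon with a conforming mesh $\mathcal T_h$ of closed convex quadrilaterals. Let $\Gamma_D$ be a nonempty union of closed boundary edges, and $V=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$. Given $F\in V'$, the model problem is to find $u\in V$ with
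\[
a(u,v):=\int_\Omega\nabla u\cdot\nabla v\,dx=F(v),\qquad v\in V.
\]

We assume \emph{shape regularity}: for some $\gamma>0$, every cell $K$, of diameter $h_K$, has edges of length at least $\gamma h_K$ and angles in $[\gamma,\pi-\gamma]$. Quasi-uniformity is not needed. We write $A\preceq B$ if $A\le cB$ with $c$ depending only on $\gamma$, and $A\simeq B$ if also $B\preceq A$. We denote $L^2$ norms by $\|\cdot\|$ and put
\[
\|v\|_{1,K}^2=h_K^{-2}\|v\|_K^2+\|\nabla v\|_K^2 .
\]
On a single cell we always scale so that $h_K=1$. The cells then form a compact family up to rigid motions, so positive quantities that depend continuously on the cell are $\simeq1$.

Label the edges of $K$ so that $e_1$ is opposite $e_2$ and $e_3$ is opposite $e_4$. Let $\lambda_i$ be an affine function that vanishes on $e_i$ and is positive inside $K$. For $k\ge2$ set
\begin{equation}\label{eq:DS}
\DD_k(K)=\PP_k\oplus\operatorname{span}\Big\{
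\lambda_3\lambda_4(\lambda_3-\lambda_4)^{k-2}\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2},\
\lambda_1\lambda_2(\lambda_1-\lambda_2)^{k-2}\frac{\lambda_3-\lambda_4}{\lambda_3+\lambda_4}\Big\}.
\end{equation}
For any scaling of the $\lambda_i$ this belongs to the family of \cite[(3.6)]{AT}. Its boundary traces are all the continuous functions of degree $k$ on each edge. Its members with zero trace, the \emph{bubbles}, are $\lambda_1\lambda_2\lambda_3\lambda_4\PP_{k-4}$ \cite[Section 3]{AT}. The global space is
\[
V_{h,k}=\{v\in V: v|_K\in\DD_k(K)\text{ for all }K\in\mathcal T_h\}.
\]

The space \eqref{eq:DS} depends on the scaling. We call it the \emph{distance element} when each $\lambda_i$ is the distance to the line through $e_i$. This is the simple choice \cite[(3.9), (3.12), (3.13)]{AT} with unit weights. We call it the \emph{balanced element} when
\begin{equation}\label{eq:bal}
\lambda_1+\lambda_2=\lambda_3+\lambda_4=:\ell .
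\end{equation}
This scaling exists and is unique up to a common factor. Indeed, no three edge lines are concurrent or mutually parallel, so any three $\lambda_i$ form a basis of $\PP_1$. The four therefore satisfy exactly one linear relation, and evaluation at the vertices gives the signs in \eqref{eq:bal}. We choose the factor so that $\ell\simeq1$ on $K$. The function $\ell$ is the denominator of the Wachspress coordinates \cite{Wa}.

For the balanced element, $(\hat x,\hat y)=(\lambda_3/\ell,\lambda_1/\ell)$ maps $K$ projectively onto the unit square. Since $\ell,\lambda_1,\lambda_3$ is a basis of $\PP_1$, we have $\PP_k=\ell^k\PP_k(\hat x,\hat y)$. Recalling that $\mathcal S_k=\PP_k+\operatorname{span}\{\hat x^k\hat y,\hat x\hat y^k\}$, we find
\begin{equation}\label{eq:proj}
\DD_k(K)=\ell^k\,\mathcal S_k(\hat x,\hat y)
=\PP_k\oplus\operatorname{span}\{\lambda_1\lambda_3^k/\ell,\ \lambda_3\lambda_1^k/\ell\}.
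\end{equation}
On a parallelogram $\ell$ is constant, and this is the classical serendipity space.

\section{Developing the preconditioner}\label{sec:it}

Throughout this section $\DD_k(K)$ is the balanced element.

\subsection{Patch smoothers}

Let $\bv_1,\dots,\bv_{N_h}$ be all the mesh vertices, let $\Omega^i$ be the union of the cells containing $\bv_i$, and let
\[
V_i=\{v\in V_{h,k}:\operatorname{supp}v\subseteq\Omega^i\}.
\]
Splitting a function among these spaces requires dividing each edge trace in the same way in both adjoining cells. The next proposition does this stably.

\begin{proposition}\label{prop:local}
Let $k\ge2$. For every edge $e=[\bv,\bv']$ there are linear operators $B_{e,\bv},B_{e,\bv'}$ on $\PP_k(e)$ with the following property, where $S_e=I-B_{e,\bv}-B_{e,\bv'}$. For every cell $K$ and $u\in\DD_k(K)$:
\begin{enumerate}
\item[(a)] for each vertex $\bv$ of $K$, some $u_\bv\in\DD_k(K)$ equals $B_{e,\bv}(u|_e)$ on the two edges $e\ni\bv$ and vanishes on the other two;
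\item[(b)] for each edge $e$ of $K$, some $u_e\in\DD_k(K)$ equals $S_e(u|_e)$ on $e$ and vanishes on the other three edges;
\item[(c)] $\|u_\bv\|_{1,K}+\|u_e\|_{1,K}\preceq\|u\|_{1,K}$.
\end{enumerate}
\end{proposition}

Small degrees are immediate. If $k<16$, then \eqref{eq:proj} and equivalence of norms on the square show that
\begin{equation}\label{eq:small}
\text{each trace $g$ of $\DD_k(K)$ has an extension $v\in\DD_k(K)$ with }\|v\|_{1,K}\preceq\|g\|_{\partial K}.
\end{equation}
We then let $B_{e,\bv}g$ be the affine function equal to $g(\bv)$ at $\bv$ and to zero at $\bv'$. In the next three subsections we assume $k\ge16$.

\subsection{Separating opposite edges}\label{ssec:opp}

Exchanging $e_1$ and $e_2$ if necessary, suppose that the two angles adjoining $e_1$ sum to at most $\pi$. Let $\tilde\lambda_3,\tilde\lambda_4$ be the multiples of $\lambda_3,\lambda_4$ whose maximum on $e_1$ is one, and put
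\[
y=\lambda_1/\max_K\lambda_1,\qquad \rho=\tilde\lambda_3+\tilde\lambda_4,\qquad s=(\tilde\lambda_3-\tilde\lambda_4)/\rho .
\]
After multiplying all $\lambda_i$ by a common constant, we have
\[
\rho=1-\beta y,\qquad \ell=\rho\,\omega(s),\qquad \omega(s)=1-\alpha s .
\]
The lines through $e_3$ and $e_4$ are parallel or meet at $y=1/\beta$, so the angle condition gives $\beta\ge0$. Since $\rho\simeq\ell\simeq1$ on $K$, both $\beta$ and $|\alpha|$ are at most some $\beta_0(\gamma)<1$.

Let $I=(-1,1)$. The coordinates $(s,y)$ are uniformly bi-Lipschitz on $K$. In them $K$ contains $I\times(0,c_0)$, with $c_0=c_0(\gamma)\in(0,1]$, and lies in $\bar I\times[0,1]$. Because $(s\rho,y)$ are affine coordinates, $\PP_k$ is spanned by the functions $s^j\rho^jy^l$ with $j+l\le k$. Together with \eqref{eq:proj}, this gives
\begin{align}
\lambda_2\rho^{-1}G(s)\chi(y)&\in\PP_k&&\text{if }G\in\PP_m,\ \chi\in\rho^{m+1}\PP_{k-m-1},\label{eq:mem1}\\
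(\lambda_i/\ell)\rho^kG(s)&\in\DD_k(K)&&\text{if }G\in\PP_k,\ i=1,2.\label{eq:mem2}
\end{align}

Let $L_j$ be the orthonormal Legendre polynomials on $I$, and $\phi_j(s)=\int_{-1}^sL_{j-1}$ for $j\ge2$. These form an orthonormal basis of $H^1_0(I)$ with norm $\|v'\|$, and
\begin{equation}\label{eq:leg}
\phi_j=a_jL_j-b_jL_{j-2},\qquad 0<a_j,b_j\preceq1/j .
\end{equation}
Let $\Pi_m$ be the truncation to $j\le m$, with $\Pi_m=0$ for $m\le1$. By \eqref{eq:leg}, $\|v-\Pi_mv\|\preceq m^{-1}\|v'\|$ for $m\ge1$. For $u\in H^1(K)$ and $0<y<c_0$, put $F_j[u](y)=\int_I\partial_su\,\phi_j'\,ds$. Bessel's inequality and the spanning set above give
\begin{equation}\label{eq:mom}
\sum_j\int_0^{c_0}F_j[u]^2\,dy\preceq\|u\|_{1,K}^2,\qquad F_j[u]\in\rho^j\PP_{k-j}\ \text{ if }u\in\PP_k,\ 2\le j\le k .
\end{equation}

We define
\[
\kappa(n)=n(n+\beta k),\qquad\kappa_i=\kappa(2^i),\qquad\text{so that}\quad 2\kappa_i\le\kappa_{i+1}\le4\kappa_i .
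\]
A \emph{profile of scale $t$} is a function $\chi$ with $\chi(0)=1$ and $|\chi|+t^{-1}|\chi'|\preceq(1+ty)^{-1}$ on $[0,1]$.

\begin{lemma}\label{lem:layers}
Let $(t_i)$ be a finite sequence with $t_i\ge1$ and $t_{i+1}\ge2t_i$.
\begin{enumerate}
\item[(a)] If $\chi^{(i)}$ is a profile of scale $t_i$ and $G_i\in H^1(I)$, then
\[
\Big\|\sum_i G_i(s)\chi^{(i)}(y)\Big\|^2_{H^1(I\times(0,1))}\preceq\sum_i\big(t_i^{-1}\|G_i'\|^2+t_i\|G_i\|^2\big).
\]
\item[(b)] Let $W\in H^1(I\times(0,c_0))$, and let $W_t(s)$ be its mean over $0<y<c_0/t$. Then
\[
\sum_i\big(t_i^{-1}\|W_{t_i}'\|^2+t_i\|W(\cdot,0)-W_{t_i}\|^2\big)\preceq\|\nabla W\|^2 .
\]
\item[(c)] For $1\le n\le k/4$, the space $\rho^{k-n+1}\PP_{n-1}$ contains a profile $\chi_n$ of scale $\kappa(n)$. In particular $\chi_1=\rho^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi_i(y)=t_i^{1/2}/(1+t_iy)$. These are unit vectors in $L^2(0,\infty)$. For $r=t_j/t_i>1$ their inner product is $r^{1/2}\log r/(r-1)\preceq2^{-|i-j|/4}$. Hence $\|\sum c_i\varphi_i\|^2\preceq\sum c_i^2$ and, by duality, $\sum(D,\varphi_i)^2\preceq\|D\|^2$. The first bound, applied for each $s$, gives (a). For (b), let $D(y)=\|\nabla W(\cdot,y)\|_I$, extended by zero. The $i$th summand is $\preceq t_i(\int_0^{c_0/t_i}D)^2\preceq(D,\varphi_i)^2$.

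For (c), let $T_n$ be the Chebyshev polynomial and
\[
\vartheta(t)=\frac{1-T_n(1-2t)}{2n^2t}\in\PP_{n-1},\qquad\vartheta(0)=1 .
\]
On $[0,1]$ we have $|\vartheta|\le\min(1,1/(n^2t))$. Also $|\vartheta'|\le2\min(n^2,1/t)$, by Markov's inequality and direct differentiation. For $t>1$, Chebyshev's growth estimate gives $|\vartheta|+n^{-2}|\vartheta'|\le3(4t)^n\le3e^{4nt}$.

Put $L=1$ if $\beta k\le10n$, and $L=10n/(\beta k)$ otherwise. Let $t=y/L$ and $\chi_n=\rho^{k-n+1}\vartheta(t)$. Since $n^2/L\simeq\kappa(n)\ge\beta k$,
\[
|\chi_n|+\kappa(n)^{-1}|\chi_n'|\preceq\rho^{k-n}\big(|\vartheta(t)|+n^{-2}|\vartheta'(t)|\big).
\]
For $t\le1$ the right side is $\preceq(1+n^2t)^{-1}$. If $t>1$, then $L<1$ and $\rho^{k-n}\le e^{-\beta ky/2}=e^{-5nt}$, so it is at most $3e^{-nt}\preceq(1+n^2t)^{-1}$. Finally, $n^2t\simeq\kappa(n)y$.
\end{proof}

\begin{lemma}\label{lem:opp}
Let $e$ be any edge of $K$, and let $w\in\PP_k$ vanish on the two edges adjacent to $e$. Then some $w_e\in\DD_k(K)$ equals $w$ on $e$, vanishes on the other three edges, and satisfies $\|w_e\|_{1,K}\preceq\|w\|_{1,K}$.
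\end{lemma}

\begin{proof}
It suffices to treat $e=e_1$ with the labeling above, since $w-w_{e_1}$ then serves for $e_2$. Let $\|w\|_{1,K}=1$, write $g=w(\cdot,0)=\sum_{j=2}^kg_j\phi_j$, and put $f=g/\omega$. We construct an extension $U$ of $f$ and take $w_{e_1}=\lambda_2U/\rho$.

\emph{Step 1: the highest modes of $f$.} Fix $j$ and let $n=k-j+1$. By \eqref{eq:mom}, $F_j[w]=\rho^jq$ with $q\in\PP_{n-1}$ and $q(0)=g_j$. On $[0,L]$ with $L=c_0n/(n+\beta k)$, Bernoulli's inequality gives
\[
0\le(1-\beta ky/n)^n\le\rho^k\le\rho^j .
\]
By Legendre expansion, a polynomial $G$ of degree less than $2n$ satisfies $G(0)^2\le4n^2L^{-1}\int_0^LG^2$. Taking $G=(1-\beta ky/n)^nq$ yields $g_j^2\preceq\kappa(n)\int_0^{c_0}F_j[w]^2$. Thus
\[
\sum_j\frac{g_j^2}{\kappa(k-j+1)}\preceq1 .
\]

Write $\epsilon_n(v)=\|(v-\Pi_{k-n}v)'\|$. For an integer $A\ge1$ we have $\kappa(An)\le A^2\kappa(n)$, so
\[
\sum_{i\ge0}\kappa_i^{-1}\epsilon_{A2^i}(g)^2=\sum_jg_j^2\sum_{i:\,A2^i\ge k-j+1}\kappa_i^{-1}
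\le2A^2\sum_j\frac{g_j^2}{\kappa(k-j+1)}\preceq A^2 .
\]
Now $f=\sum_{l\ge0}\alpha^ls^lg$. Using $s^l\Pi_{k-n-l}g$ as an approximant shows that $\epsilon_n(s^lg)\preceq(1+l)\epsilon_{n+l}(g)$. Put $\tau_i=\epsilon_{2^{i+1}}(f)$. Minkowski's inequality and the last display with $A=2(1+l)$ give
\begin{equation}\label{eq:tail}
\Big(\sum_{i\ge0}\kappa_i^{-1}\tau_i^2\Big)^{1/2}\preceq\sum_{l\ge0}\beta_0^l(1+l)^2\preceq1 .
\end{equation}
The term with $k\le2^i<2k$ shows in particular that $\|f'\|\preceq k$.

\emph{Step 2: the low-degree part.} Choose $J$ with $k/8<2^J\le k/4$. Let $W=w/\omega$, whose means $W_t$ lie in $H^1_0(I)$. Set $p_i=\Pi_{2^i}W_{2^i}$, so that $p_0=0$. By Lemma~\ref{lem:layers}(b) and the error bound for $\Pi_m$,
\begin{equation}\label{eq:low}
\sum_{i=0}^J\big(2^{-i}\|p_i'\|^2+2^i\|f-p_i\|^2\big)\preceq1 .
\end{equation}
For $m\ge2$, the function $\rho^{m+1}(1-y)^m$ is a profile of scale $m$. By Lemma~\ref{lem:layers}(a),
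\[
U^{\rm lo}=\sum_{i=1}^J(p_i-p_{i-1})\,\rho^{2^i+1}(1-y)^{2^i}
\]
has $H^1$ norm $\preceq1$. It equals $p_J$ at $y=0$, and $\lambda_2U^{\rm lo}/\rho\in\PP_k$ by \eqref{eq:mem1}.

\emph{Step 3: the remainder.} Let $\tilde f=f-p_J$. By \eqref{eq:low}, $k\|\tilde f\|^2+k^{-1}\|p_J'\|^2\preceq1$. Put $q_i=0$ if $\kappa_i\le2k$, which includes $i=0$, and $q_i=W_{\kappa_i}-p_J$ otherwise. Lemma~\ref{lem:layers}(b) and two geometric sums give
\begin{equation}\label{eq:K}
\sum_{i=0}^J\big(\kappa_i^{-1}\|q_i'\|^2+\kappa_i\|\tilde f-q_i\|^2\big)\preceq1 .
\end{equation}

For $1\le i\le J$ define $\Theta_i\phi_j=m_j\phi_j$, where $m_j=1$ for $j\le k-2^{i+1}$, $m_j=0$ for $j\ge k-2^i$, and $m_j$ is linear in between. Let $v=\sum v_j\phi_j$. By \eqref{eq:leg}, the $j$th Legendre coefficient of $\Theta_iv$ is $m_j$ times that of $v$, plus $(m_j-m_{j+2})b_{j+2}v_{j+2}$. Since $k-2^{i+1}\ge k/2$ and $\kappa_i\le2^{i+1}k$, it follows that
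\[
\|\Theta_iv\|\preceq\|v\|+(2^ik)^{-1}\epsilon_{2^{i+1}}(v)\preceq\|v\|+\kappa_i^{-1}\epsilon_{2^{i+1}}(v).
\]

Set $z_0=\tilde f$, $z_i=\Theta_i(\tilde f-q_i)$ for $1\le i\le J$, and $z_{J+1}=0$. As $p_J$ has degree at most $k/4$, we have $\epsilon_{2^{i+1}}(\tilde f)=\tau_i$ for $i\le J$. Hence, for $0\le i\le J$,
\[
\|z_i\|\preceq\|\tilde f-q_i\|+\kappa_i^{-1}(\tau_i+\|q_i'\|),\qquad\|(\tilde f-z_i)'\|\le\tau_i+\|q_i'\| .
\]
Also $\|\tilde f'\|^2\preceq k^2\preceq\kappa_{J+1}$. Therefore \eqref{eq:tail} and \eqref{eq:K} yield
\[
\sum_{i=0}^{J+1}\big(\kappa_i^{-1}\|(\tilde f-z_i)'\|^2+\kappa_i\|z_i\|^2\big)\preceq1 .
\]
By Lemma~\ref{lem:layers}(a) and (c), the function
\[
U^{\rm hi}=\sum_{i=0}^J(z_i-z_{i+1})\chi_{2^i}
\]
has $H^1$ norm $\preceq1$. It equals $\tilde f$ at $y=0$.

For $i\ge1$ we have $z_i-z_{i+1}\in\PP_{k-2^i}$, so the $i$th term of $\lambda_2U^{\rm hi}/\rho$ lies in $\PP_k$ by \eqref{eq:mem1}. The term $i=0$ equals $(\lambda_2/\ell)\rho^k\,(g-\omega p_J-\omega z_1)$, which lies in $\DD_k(K)$ by \eqref{eq:mem2}. Thus $w_{e_1}=\lambda_2(U^{\rm lo}+U^{\rm hi})/\rho$ is in $\DD_k(K)$ and has norm $\preceq1$. It vanishes on $e_2,e_3,e_4$, and on $e_1$ it equals $\omega f=g$.
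\end{proof}

\subsection{Separating adjacent edges}

We now define the operators of Proposition~\ref{prop:local}. Let $M_0=M_0(\gamma)\ge1$ bound $|\nabla\log\rho|$ on all cells of unit diameter and for both pairs of opposite edges. Put $M=M_0+1$.

For a vertex $\bv$ let $N=(x-\bv)\cdot\nabla$, and define on $\PP_k$
\begin{equation}\label{eq:R}
Ru(x)=(Mk+N)^{-1}u(x)=\int_0^1t^{Mk-1}u(\bv+t(x-\bv))\,dt,\qquad Q=(NR)^2 .
\end{equation}
On polynomials homogeneous of degree $j$ about $\bv$, $Q$ is multiplication by $Q_j=j^2/(Mk+j)^2$. Set
\[
\Phi_\bv=\prod_{j=k-2}^{k}(I-Q/Q_j).
\]
This operator maps $\PP_k$ into $\PP_{k-3}$ and preserves the value at $\bv$. Since these three $Q_j$ are $\simeq1$, we have $I-\Phi_\bv=Q\,H(Q)$ for a quadratic $H$ with coefficients $\preceq1$.

All these operators commute with restriction to an edge through $\bv$. If $\bv\in K$, convexity shows that the dilation in \eqref{eq:R} has norm at most $t^{-1}$ on $H^1(K)$. So $kR$, $NR=I-MkR$, $Q$ and $\Phi_\bv$ have norms $\preceq1$ with respect to $\|\cdot\|_{1,K}$.

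Next we need a cutoff. On a cell $K\ni\bv$, let $\theta_K$ be the product of the two $\lambda_i$ that do not vanish at $\bv$, normalized by $\theta_K(\bv)=1$. On an edge $e=[\bv,\bv']$, parametrized by $t\in[0,1]$, we have $\theta_K=(1-t)\nu_{K,e}(t)$ with $\nu_{K,e}$ affine and $\nu_{K,e}(0)=1$. Let $\nu_K$ be the affine function that equals $\nu_{K',e}$ on each of the two edges $e$ of $K$ at $\bv$. Here $K'$ is the neighbor across $e$, and we use the constant $1$ if there is none.

Then $\psi_\bv|_K=\theta_K\nu_K$ is a continuous piecewise cubic with coefficients $\preceq1$ on each scaled cell. It equals one at $\bv$ and vanishes on all edges not containing $\bv$. We define
\begin{equation}\label{eq:B}
B_{e,\bv}\,g=\psi_\bv\Phi_\bv g,\qquad g\in\PP_k(e).
\end{equation}
This is the same operator from both sides of $e$.

We shall use two inverse inequalities. The first is Markov's, $\|\nabla f\|_K\preceq k^2\|f\|_K$ for $f\in\PP_k$, which follows from the inequality on triangles \cite{Sch}.

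For the second, foliate a convex polygon $D$ by chords that are parallel, or whose lines meet at a point not interior to $D$. Let $\mathbf t$ be the unit direction of the chord through $x$, and let $\delta(x)^2$ be the product of the distances from $x$ to its two ends. Then
\begin{equation}\label{eq:chord}
\|\delta\,\mathbf t\cdot\nabla f\|_D\le(k+1)\|f\|_D,\qquad
\|\delta^2\,\nabla^2f(\mathbf t,\mathbf t)\|_D\le(k+1)^2\|f\|_D,\qquad f\in\PP_k .
\end{equation}
Indeed, the Jacobian of parallel or polar coordinates is affine and nonnegative on each chord. It is thus a nonnegative combination of the weights $1\pm t$, once the chord is scaled to $[-1,1]$. For $\varpi=(1-t)^a(1+t)^b$ and $f$ of degree $n$, expansion in Jacobi polynomials gives
\[
\int(1-t^2)\varpi f'^2\le n(n+a+b+1)\int\varpi f^2 .
\]
Applying this once or twice proves \eqref{eq:chord}.

\begin{lemma}\label{lem:corner}
Let $e=[\bv,\bv']$ be an edge of $K$, and let $e'$ be the other edge at $\bv$. For $u\in\PP_k$ there is $w\in\PP_k$ with $w|_e=S_e(u|_e)$, $w|_{e'}=0$ and $\|w\|_{1,K}\preceq\|u\|_{1,K}$.
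\end{lemma}

\begin{proof}
Take affine coordinates $X=(\xi,\eta)$ with $\bv=0$, $e\subset\{\eta=0\}$, $e'\subset\{\xi=0\}$, and the vertex opposite $\bv$ at $(1,1)$. Define
\[
Zf=\xi\partial_\xi\big((\xi-\eta)\partial_\xi f\big)=\xi(\xi-\eta)f_{\xi\xi}+\xi f_\xi .
\]
Then $Z$ preserves $\PP_k$, $Zf=N^2f$ on $e$, and $Zf=0$ on $e'$. We claim that
\begin{equation}\label{eq:Z}
\|Zf\|_{1,K}\preceq k^2\|f\|_{1,K}+k\|Nf\|_{1,K}+\|N^2f\|_{1,K},\qquad f\in\PP_k .
\end{equation}

The diagonal $\xi=\eta$ cuts $K$ into two triangles. Foliate either of them by chords parallel to its side opposite $\bv$. Then
\[
m:=\min(\xi,\eta)\,|\xi-\eta|\preceq\delta^2,\qquad|\det(X,\mathbf t)|\simeq|X| .
\]
By Cramer's rule, $(1,0)=c_1X+c_2\mathbf t$ with $|c_1|\preceq1/|X|$ and $|c_2|\preceq\eta/|X|$. Moreover,
\[
\frac{\xi|\xi-\eta|}{|X|^2}\le1,\qquad
\frac{\xi\eta|\xi-\eta|}{|X|^2}\le\frac m{|X|}\le m^{1/2},\qquad
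\frac{\xi\eta^2|\xi-\eta|}{|X|^2}\le m .
\]
Since $\nabla^2f(X,X)=N^2f-Nf$ and $\nabla^2f(X,\mathbf t)=\partial_{\mathbf t}(Nf-f)$, we obtain
\[
|Zf|\preceq|N^2f-Nf|+\delta|\partial_{\mathbf t}(Nf-f)|+\delta^2|\partial_{\mathbf t}^2f|+|\nabla f| .
\]
With \eqref{eq:chord} and Markov's inequality, this gives the $L^2$ version of \eqref{eq:Z}.

For a first derivative $\partial$ we have $|\partial Zf-Z\partial f|\preceq|\nabla^2f|+|\nabla f|$ and $N\partial=\partial(N-1)$. Applying the $L^2$ version to $\partial f$, and Markov's inequality to $\nabla^2f$, proves \eqref{eq:Z}.

Now take $f=R^2H(Q)u$. Then $N^2f=(I-\Phi_\bv)u$, and the right side of \eqref{eq:Z} is $\preceq\|u\|_{1,K}$. The polynomial
\[
w=Zf+\big(1-\psi_\bv(\xi,0)\big)\Phi_\bv u-\psi_{\bv'}\Phi_{\bv'}u
\]
lies in $\PP_k$ and has the required norm. On $e$ it equals $u-\psi_\bv\Phi_\bv u-\psi_{\bv'}\Phi_{\bv'}u$, and on $e'$ each of its three terms vanishes.
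\end{proof}

Lemma~\ref{lem:corner} gives a zero trace on either adjacent edge. An algebraic identity lets us have both at once.

\begin{lemma}\label{lem:both}
For $u\in\PP_k$ and an edge $e$ of $K$, some $w\in\PP_k$ equals $S_e(u|_e)$ on $e$, vanishes on both adjacent edges, and satisfies $\|w\|_{1,K}\preceq\|u\|_{1,K}$.
\end{lemma}

\begin{proof}
Identify $f\in\PP_k$ with the homogeneous polynomial $x_0^kf(x/x_0)$ on $\R^3$, and each $\lambda_i$ with a linear form. By \eqref{eq:bal}, the map $\mu=(\lambda_1,\lambda_2,-\lambda_3,-\lambda_4)$ identifies $\R^3$ with the hyperplane $\sum\mu_i=0$ in $\R^4$. Let $\mathbf e_i$ be the unit vectors of $\R^4$, and let $\partial_{ij}$ be the derivative along $\mathbf e_i-\mathbf e_j$. Define
\begin{equation}\label{eq:Y}
Y_{ij}=-\frac{\mu_i\mu_j\,\partial_{ij}^2}{k(k-1)}:\PP_k\to\PP_k,\qquad i<j .
\end{equation}
On the hyperplane,
\[
\sum_{i<j}\mu_i\mu_j(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T
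=\Big(\sum_i\mu_i\Big)\operatorname{diag}(\mu)-\mu\mu^T=-\mu\mu^T .
\]
Euler's identity therefore gives $\sum_{i<j}Y_{ij}=I$. The function $Y_{ij}f$ vanishes on $e_i$ and $e_j$. Its trace on either other edge $e_l$ depends only on $f|_{e_l}$, because $\partial_{ij}\mu_l=0$.

We next bound $Y_{ij}$. Let $(p_0,p)\in\R^3$ correspond to $\mathbf e_i-\mathbf e_j$, so that $|(p_0,p)|\preceq1$, and put $X=p-p_0x$. At $x_0=1$,
\[
\partial_{ij}^2f=k(k-1)p_0^2f+2(k-1)p_0\,X\cdot\nabla f+\nabla^2f(X,X).
\]
The field $X$ is directed along the lines through the common point of the other two edge lines, or is parallel to both. Foliate $K$ by these lines. If $e_i$ and $e_j$ are opposite, each chord joins them. If they are adjacent, each chord joins a vertex at which $X=0$ to $e_i\cup e_j$. In both cases $\lambda_i\lambda_j|X|\preceq\delta^2$.

So \eqref{eq:chord} gives $\|Y_{ij}f\|_K\preceq\|f\|_K$. For a first derivative $\partial$,
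\[
|\partial Y_{ij}f-Y_{ij}\partial f|\preceq|f|+|\nabla f|+k^{-2}|\nabla^2f| .
\]
Markov's inequality then gives $\|Y_{ij}f\|_{1,K}\preceq\|f\|_{1,K}$.

Relabel so that $e=e_1$; no angle condition is needed here. Lemma~\ref{lem:corner} provides $w_3$ and $w_4$, both equal to $S_e(u|_e)$ on $e_1$, and vanishing on $e_3$ and $e_4$ respectively. Put
\[
w=Y_{24}w_3+Y_{23}w_4+Y_{34}w_3 .
\]
Each term vanishes on $e_3$ and on $e_4$. On $e_1$ the operators $Y_{1j}$ give zero, so $Y_{23}+Y_{24}+Y_{34}$ acts there as the identity. Hence $w|_{e_1}=S_e(u|_e)$.
\end{proof}

\subsection{The supplemental functions}

Return to the labeling and coordinates of Section~\ref{ssec:opp}, and recall that $\kappa_0=1+\beta k$. For $G\in\PP_k\cap H^1_0(I)$ define
\[
\mathcal LG=y\rho^{k-1}G(s)/\omega(s).
\]
By \eqref{eq:mem2} this lies in $\DD_k(K)$, and it vanishes on $e_1,e_3,e_4$. Since $\rho^{k-2}\preceq e^{-\kappa_0y}$ on $[0,1]$, direct integration gives
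\begin{equation}\label{eq:L}
\|\mathcal LG\|_{1,K}\preceq\kappa_0^{-3/2}\big(\|G'\|+k\|G\|\big).
\end{equation}
Let $\sigma=\kappa_0^{3/2}\mathcal L\phi_k$, so that $\|\sigma\|_{1,K}\preceq1$ by \eqref{eq:leg}. Let $\sigma'$ be the function constructed in the same way from the pair $e_3,e_4$.

\begin{lemma}\label{lem:supp}
Every $u\in\DD_k(K)$ can be written as $u=q+c\sigma+c'\sigma'$ with $q\in\PP_k$ and
\[
\|q\|_{1,K}+|c|+|c'|\preceq\|u\|_{1,K}.
\]
\end{lemma}

\begin{proof}
Let $u$ have this form. By \eqref{eq:proj}, $\sigma'$ is a multiple of $\lambda_3\lambda_1^k/\ell$ modulo $\PP_k$, and that function is $y^k$ times a function of $s$. So \eqref{eq:mom} gives, for some constants $A$ and $A'$,
\[
F_k[u]=\rho^k\big(A+c\,\kappa_0^{3/2}\Gamma z+A'z^k\big),\qquad z=y/\rho,\qquad\Gamma=\int_I(\phi_k/\omega)'\phi_k'\,ds .
\]
Legendre's equation reads $(1-s^2)\phi_k''=-k(k-1)\phi_k$. Since $0<\omega\le2$,
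\[
\Gamma=k(k-1)\int_I\frac{\phi_k^2}{\omega\,(1-s^2)}\,ds\ge\frac12\|\phi_k'\|^2=\frac12 .
\]

On $0<y<c_0/\kappa_0$ we have $\rho^k\simeq1$ and $dz\simeq dy$, and $z$ covers $(0,c_0/\kappa_0)$. By the Gram determinant formula, the distance in $L^2(0,1)$ from $t$ to $\operatorname{span}\{1,t^k\}$ is $(k-1)/(2\sqrt3\,(k+2))$, which is $\simeq1$. Rescaling, we obtain
\[
c^2\preceq\int_0^{c_0}F_k[u]^2\,dy\preceq\|u\|_{1,K}^2 .
\]
The same argument bounds $c'$, and the bound for $q$ follows. In particular $\sigma$ and $\sigma'$ are independent modulo $\PP_k$, so every member of $\DD_k(K)$ has the stated form.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
We use the operators \eqref{eq:B}. By linearity and Lemma~\ref{lem:supp}, it is enough to construct the pieces for $u\in\PP_k$, and to construct pieces of norm $\preceq1$ for $u=\sigma$. The function $\sigma'$ is treated in the same way.

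For $u\in\PP_k$, take $u_\bv=\psi_\bv\Phi_\bv u$. To obtain $u_e$, apply Lemma~\ref{lem:both} and then Lemma~\ref{lem:opp}.

The trace of $\sigma$ is supported on $e_2$. On that edge $\lambda_1=\ell$, so $\mathcal LG=c_1\rho^kG(s)$ with a constant $c_1\simeq1$. The functions $\rho$ and $s\rho$ span $\PP_1(e_2)$. Hence every $g\in\PP_k(e_2)$ that vanishes at both endpoints is the trace of some $\mathcal LG$, and
\[
\|G'\|+k\|G\|\simeq[g]:=\|\rho^{-k}g'\|_{e_2}+k\|\rho^{-k}g\|_{e_2}.
\]
In particular $[\sigma|_{e_2}]\preceq\kappa_0^{3/2}$.

Let $\bv$ be an endpoint of $e_2$. For $0<t\le1$, the choice of $M_0$ gives
\[
\rho(\bv+t(x-\bv))/\rho(x)\le e^{M_0(1-t)}\le t^{-M_0}.
\]
The dilation in \eqref{eq:R} thus has norm at most $t^{-M_0k-1/2}$ with respect to $[\,\cdot\,]$. As $M=M_0+1$, we get $[Rg]\le[g]/(k-\frac12)$. Consequently $Q$, $\Phi_\bv$, $B_{e_2,\bv}$ and $S_{e_2}$ have norms $\preceq1$ with respect to $[\,\cdot\,]$.

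The functions $B_{e_2,\bv}(\sigma|_{e_2})$ and $S_{e_2}(\sigma|_{e_2})$ vanish at both endpoints. Their extensions by $\mathcal L$ vanish on the other three edges, and have norm $\preceq1$ by \eqref{eq:L}. These are the pieces for $e_2$ and its endpoints. All other pieces are zero.
\end{proof}

\subsection{Additive Schwarz with a low-order space}

The bilinear functions need not belong to $V_{h,k}$ on a general mesh. We use instead
\[
V_0=\{v\in V_{h,k}: v\text{ is affine on each edge and $a$-orthogonal to all bubbles}\}.
\]
This space has one unknown for each vertex not on $\Gamma_D$, and its basis is computed cell by cell. On a mesh of rectangles it is exactly the $\mathcal Q_1$ space, because bilinear functions are harmonic.

Let $A_{h,k}:V_{h,k}\to V_{h,k}'$ and $A_i:V_i\to V_i'$ be the operators induced by $a$, and let $E_i:V_i\to V_{h,k}$ be the inclusions. The two-level preconditioner is
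\begin{equation}\label{eq:C}
C_{h,k}^{-1}=\sum_{i=0}^{N_h}E_iA_i^{-1}E_i^T .
\end{equation}
The additive Schwarz lemma \cite[Chapter 2]{TW} states that
\begin{equation}\label{eq:ASL}
\langle C_{h,k}u,u\rangle=\min\Big\{\sum_{i=0}^{N_h}a(u_i,u_i):\ u=\sum_{i=0}^{N_h}u_i,\ u_i\in V_i\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\mathcal T_h$ be a conforming mesh of convex quadrilaterals that is shape regular with constant $\gamma$. Let $V_{h,k}$ be built from the balanced element of any degree $k\ge2$. There is $c(\gamma)>0$, depending only on $\gamma$, such that
\[
c(\gamma)\,C_{h,k}\le A_{h,k}\le5\,C_{h,k}.
\]
\end{theorem}

\begin{proof}
Each cell lies in four patches, so $a(\sum u_i,\sum u_i)\le5\sum a(u_i,u_i)$. By \eqref{eq:ASL} this gives the upper bound.

For the lower bound we first show that, for $v\in V_0$ and any constant $b$,
\begin{equation}\label{eq:coarse}
\|v-b\|_{1,K}\preceq\max_{\bv\in K}|v(\bv)-b| .
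\end{equation}
The function $v-b$ minimizes the energy in $\DD_k(K)$ for its trace. By Friedrichs' inequality with a boundary term, it therefore suffices to extend each edgewise affine hat function on $\partial K$ with norm $\preceq1$. For $k<16$ this is \eqref{eq:small}. For $k\ge16$, start from $\theta_K$. On each edge at $\bv$, the hat function differs from $\theta_K$ by a quadratic that vanishes at both endpoints. This quadratic is the trace of a bounded multiple of the product of the $\lambda_i$ of the two adjacent edges. Lemma~\ref{lem:opp} supplies the two corrections.

Given $u\in V_{h,k}$, define $u_0\in V_0$ by letting $u_0(\bv_i)$ be the mean of $u$ over $\Omega^i$ for $\bv_i\notin\Gamma_D$. The cells of a patch are connected through edges, are boundedly many, and have comparable sizes. If $\bv_i\in\Gamma_D$, the patch has an edge on $\Gamma_D$. Thus, with $b_K$ the mean of $u$ over $K\ni\bv_i$, the Poincar\'e and Friedrichs inequalities give $|u_0(\bv_i)-b_K|\preceq\|\nabla u\|_{\Omega^i}$. Using \eqref{eq:coarse} with $b=b_K$ and summing over the cells,
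\begin{equation}\label{eq:clement}
a(u_0,u_0)+\sum_K\|u-u_0\|_{1,K}^2\preceq a(u,u).
\end{equation}

Apply Proposition~\ref{prop:local} to $u-u_0$ on each cell. The edge operators do not depend on the side from which an edge is seen. Hence the pieces belonging to one vertex, or to one edge, join to form a continuous function. This function vanishes on $\Gamma_D$, because the operators are linear.

On each cell, subtracting the eight pieces from $u-u_0$ leaves a bubble of norm $\preceq\|u-u_0\|_{1,K}$. Assign each edge function and each bubble to one vertex of its edge or cell. This gives $u-u_0=\sum_{i\ge1}u_i$ with $u_i\in V_i$ and
\[
\sum_{i\ge1}a(u_i,u_i)\preceq\sum_K\|u-u_0\|_{1,K}^2 .
\]
The lower bound now follows from \eqref{eq:clement} and \eqref{eq:ASL}.
\end{proof}

By \eqref{eq:coarse} and the trace inequality, the energy of $v\in V_0$ on a cell is equivalent to the sum of the squared differences of its vertex values. So $A_0$ may be replaced in \eqref{eq:C} by the stiffness matrix of mapped bilinear elements, or by any operator spectrally equivalent to it, at the price of changing the constants.

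By \eqref{eq:ASL}, uniform bounds also follow for any symmetric form equivalent to $a$, with constants that depend on the equivalence. Applying the splitting to each component and using Korn's inequality covers planar elasticity with fixed Lam\'e constants.

\section{Dependence on the supplements}\label{sec:lower}

We now show that Theorem~\ref{thm:main} fails for the distance element. The spaces $V_i$ and the preconditioner \eqref{eq:C} are defined as before.

\begin{theorem}\label{thm:lower}
Let $\Omega=(x_0,x_1)\times(y_0,y_1)$ with $y_0<0$, and let $\Gamma_D=\partial\Omega$. Fix a mesh in which the strip $[-1,1]\times[y_0,y_1]$ is a union of cells, one of which is the right trapezoid
\[
K=\{(x,y):|x|\le1,\ 0\le y\le(p-x)\tan\theta\},\qquad p>1,\quad0<\theta<\pi/2 .
\]
For the distance element there are $c>0$ and $r>1$, independent of $k$, such that
\[
\operatorname{cond}(C_{h,k}^{-1}A_{h,k})\ge c\,k^{-4}r^{2k},\qquad k\ge4 .
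\]
\end{theorem}

\begin{proof}
In this proof constants may depend on the mesh, but not on $k$. On $K$ we have
\[
\lambda_1=y,\qquad\lambda_2=(p-x)\sin\theta-y\cos\theta,\qquad\lambda_3=1+x,\qquad\lambda_4=1-x .
\]
By \eqref{eq:DS}, each $v\in\DD_k(K)$ is $q+t\sigma+t'\sigma'$, where $q\in\PP_k$ and now
\[
\sigma=(1-x^2)x^{k-2}\frac{\lambda_2}{\lambda_1+\lambda_2},\qquad
\sigma'=\lambda_1\lambda_2(\lambda_1-\lambda_2)^{k-2}x\in\PP_{k+1}.
\]
The lines through $e_1$ and $e_2$ meet at $(p,0)$. For $i=1,2$, let $\Lambda_i(v)$ be the value at that point of the polynomial $v|_{e_i}$, continued along its line. Then
\begin{equation}\label{eq:jump}
\Lambda_1(v)-\Lambda_2(v)=t\,(1-p^2)p^{k-2}.
\end{equation}

We bound $t$ on the diagonal $y=m(1-x)$ of $K$, where $m=\frac12(p+1)\tan\theta$. Along this line $\lambda_1+\lambda_2$ is affine in $x$. It is positive at $x=1$ and equals $m(1-p)(1-\cos\theta)<0$ at $x=p$. It therefore vanishes at some $p_*\in(1,p)$, where $\lambda_2=-y\ne0$. On the diagonal we thus have
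\[
v=\frac{c_*\,t\,p_*^k}{p_*-x}+\text{a polynomial of degree at most }k+1,
\]
with $c_*\neq0$ independent of $k$.

Let $\zeta(z)=z+\sqrt{z^2-1}$ for $z>1$. We use the classical formula
\[
\int_{-1}^1\frac{T_n(x)}{(p_*-x)\sqrt{1-x^2}}\,dx=\frac{\pi\,\zeta(p_*)^{-n}}{\sqrt{p_*^2-1}} .
\]
Integrate $v$ along the diagonal against $T_{k+2}(x)(1-x^2)^{-1/2}$. This function is bounded in $L^{3/2}(-1,1)$ uniformly in $k$, and traces of $H^1(K)$ lie in $L^3$. Hence $|t|\le C(\zeta(p_*)/p_*)^k\|v\|_{1,K}$, and \eqref{eq:jump} gives
\[
|\Lambda_1(v)-\Lambda_2(v)|\le Cb^k\|v\|_{1,K},\qquad b=p\,\zeta(p_*)/p_*>1 .
\]
Since $\zeta(z)/z=1+\sqrt{1-z^{-2}}$ is strictly increasing, $r:=\zeta(p)/b>1$.

No vertex belongs to both $e_1$ and $e_2$, so every patch function vanishes on one of them. A function in $V_0$ is affine on $e_1$, so it satisfies $|\Lambda_1(v)|\le C\|v\|_{1,K}$. With Friedrichs' inequality we conclude that
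\[
|\Lambda_1(v)|\le Cb^k\,a(v,v)^{1/2},\qquad v\in V_i,\quad 0\le i\le N_h .
\]

Now let $u=(1-x^2)T_{k-4}(x)(y-y_0)(y_1-y)$ in the strip and $u=0$ elsewhere. Then $u\in V_{h,k}$ and $a(u,u)\le Ck^4$, while $|\Lambda_1(u)|\ge c\,\zeta(p)^k$. Every splitting of $u$ in \eqref{eq:ASL} therefore has $\sum a(u_i,u_i)\ge c\,r^{2k}$. So the smallest eigenvalue of $C_{h,k}^{-1}A_{h,k}$ is at most $Ck^4r^{-2k}$. The largest is at least one, since this operator is a sum of $a$-orthogonal projections.
\end{proof}

The trapezoidal meshes used in \cite{ABF} to exhibit the loss of accuracy of mapped elements are of this kind, up to a similarity. The proof applies equally to any coarse space whose edge traces have bounded degree. The base $r$ can be close to one, so the theorem concerns large $k$ and does not predict poor behavior at low order.

\section{Conclusions}\label{sec:conc}

On shape-regular meshes of convex quadrilaterals, the minimal number of unknowns, full accuracy, and a uniformly conditioned vertex-patch solver can be had together. It is enough to scale the edge functions of the direct serendipity element according to \eqref{eq:bal}. This keeps the degrees of freedom of the distance element, for which the same solver can degrade exponentially with the degree.

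Our analysis does not cover hexahedra, polygons with more than four sides, or the effect of numerical quadrature on the rational supplements. We also do not treat geometric multigrid at fixed degree, where the spaces need not be nested.

\end{document}
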